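\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\loss}{\mathcal{L}}
\newcommand{\conset}{\mathcal{C}}
\newcommand{\proj}{\mathcal{P}_{r,\mathcal{C}}}
\newcommand{\truX}{X^\natural}
\newcommand{\trur}{r^\natural}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ea}{\epsilon_\alpha}
\newcommand{\eb}{\epsilon_\beta}
\newcommand{\eg}{\epsilon_\nabla}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Averaged projected gradient for low-rank matrix recovery:\\ a short proof of linear convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

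\begin{abstract}
Ding, Zhang and Chen showed that the averaged projected gradient method converges globally and linearly to a low-rank ground truth, up to a statistical error, under approximate restricted strong convexity and smoothness (RSC/RSM). Their proof tests the distance to the ground truth against each of three sources of error and treats the outcomes separately.

We give a proof with none of these tests and no auxiliary lemma. It establishes one recursion that holds at every iteration. The recursion yields their bounds on the objective and the distance, with a better rate and two fewer error terms, and it also controls the last iterate. One coefficient in the published statement, that of the RSM tolerance, must be corrected: we show by a logistic example that it is false as printed, and we determine its true order after the first period of the algorithm.
\end{abstract}

\section{Introduction}

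We study the recovery of a matrix $\truX\in\mathbb{R}^{d_1\times d_2}$ of rank $\trur$ by minimizing a differentiable loss $\loss$. The motivating case is the \emph{rank-constrained generalized linear model} (RGLM), in which measurement matrices $A_i$, responses $y_i$ and a convex log partition function $\psi$ give the loss
\begin{equation}\label{eq:rglm}
\loss(X)=\frac1n\sum_{i=1}^n\big[\psi(\ip{A_i}{X})-y_i\ip{A_i}{X}\big].
\end{equation}

\paragraph{Projection oracle and averaging}
A non-quadratic loss is often well conditioned only on the low-rank members of some convex set $\conset$ containing $\truX$. Ding, Zhang and Chen \cite{DZC} therefore work with the \emph{regularity projection oracle}
\begin{equation}\label{eq:oracle}
\proj(Z)\in\argmin_{V\in\conset,\ \rank(V)\le r}\fro{V-Z}.
\end{equation}
Their averaged projected gradient method (AVPG) calls this oracle once per iteration. Their main result \cite[Theorem 1]{DZC} is that, from any feasible starting point, AVPG reaches a statistical error level at a linear rate.

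\paragraph{Goal and challenges with inexact conditions}
Our goal is a simpler proof of this theorem. If $\truX$ minimizes $\loss$ over $\conset$ and RSC/RSM hold exactly, a few lines suffice \cite{AHHL}. The work lies in handling three errors: the nonzero gradient at $\truX$, the RSC tolerance $\ea$, and the RSM tolerance $\eb$. Because of them, the gap $h_t=\loss(X_t)-\loss(\truX)$ may be negative, need not contract, and does not by itself bound $\fro{X_t-\truX}$.

\paragraph{Our proof and contributions}
We merge the three errors into one level $\epsilon$ at the outset, and we bound the next gap by $\max\{h_t,\epsilon\}$ in place of $h_t$.
\begin{itemize}
\item \emph{A single recursion.} Every iteration satisfies $h_{t+1}\le\rho_t\max\{h_t,\epsilon\}$, where $\rho_t$ is determined by the step size. Theorem \ref{thm:main} follows by multiplying the factors. The complete proof is in Appendix \ref{app:main} and quotes no earlier convergence result.
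\item \emph{The full theorem, with one necessary correction.} We recover \cite[Theorem 1]{DZC} with the summand $2\eb$ of its error level replaced by $8\kappa^2\eb$, where $\kappa$ is the condition number. All other constants are kept or improved. The argument in \cite{DZC} itself leads to $(16\kappa^2+1)\eb$, and no absolute constant is valid there (Proposition \ref{prop:example}).
\end{itemize}

\paragraph{Organization}
Section \ref{sec:related} compares our argument with earlier ones. Section \ref{sec:alg} recalls AVPG, states the theorem and explains the idea of the proof. Section \ref{sec:cons} gives two consequences and the counterexample, none of which is needed for the theorem. Section \ref{sec:disc} closes with remarks, and the appendices contain the proofs.

\subsection{Related work and comparison}\label{sec:related}

\paragraph{Frank--Wolfe type methods}
The averaged rank-$r$ step and the periodic full step that resets the rank both go back to Allen-Zhu, Hazan, Hu and Li \cite[Sections 3 and 5]{AHHL}. So does the idea of comparing the oracle's output with the target matrix, which \cite{DZC} adopts and which we use in steps $(a)$ and $(b)$ of \eqref{eq:step}. Garber and Kaplan \cite{GK} abstract this comparison as a \emph{weak proximal oracle}; see \cite{G} for recent upper and lower bounds. These analyses measure progress against an exact minimizer of a convex problem, so they do not cover the present theorem.

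\paragraph{Gradient methods with tolerances}
Agarwal, Negahban and Wainwright \cite{ANW} prove linear convergence up to statistical precision for convex programs under RSC/RSM with tolerance terms. Barber and Ha \cite{BH} obtain local guarantees for nonconvex constraints. Absorbing the gradient at the ground truth by H\"older's and Young's inequalities, as we do, is standard in this literature. Our counterexample uses the observation of Devolder, Glineur and Nesterov \cite{DGN} that a Lipschitz convex function is smooth up to an additive error.

\paragraph{Comparison}
The only earlier proof of the theorem that we know is in \cite[Appendix A.2]{DZC}. It compares $\fro{X_t-\truX}^2$ first with a multiple of $\ea$, and then with a multiple of $\eb$ that depends on the step size. If either test fails, a separate estimate ends the argument and adds a square-root term to the error level. If both succeed, the proof calls an auxiliary lemma, which splits again on the size of $\ip{\nabla\loss(\truX)}{X_t-\truX}$.

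We start from the same RSC/RSM inequalities and the same property of the oracle. The saving is that one two-sided estimate, valid at every iterate, replaces the three tests, the two exit estimates and the lemma. Its lower half also gives the theorem's distance bound.

\paragraph{Notation}
We write $\ip{A}{B}=\operatorname{tr}(A^\top B)$. The Frobenius, operator and nuclear norms are $\fro{\cdot}$, $\|\cdot\|_{\mathrm{op}}$ and $\|\cdot\|_{\mathrm{nuc}}$.

\section{Algorithm and guarantees}\label{sec:alg}

Section \ref{sec:desc} fixes the algorithm, and Section \ref{sec:guar} states the assumptions and the theorem.

\subsection{Algorithm description}\label{sec:desc}

AVPG takes a rank $r$, a parameter $\beta>0$, a step size $\eta_0\in(0,1]$, an integer period $t_0\ge1$, and a point $X_0\in\conset$ of rank at most $r$. Starting from $X_1=X_0$, it computes for $t=1,2,\dots$
\begin{equation}\label{eq:avpg}
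V_t=\proj\Big(X_t-\frac{1}{\beta\eta}\nabla\loss(X_t)\Big),\qquad X_{t+1}=(1-\eta)X_t+\eta V_t.
\end{equation}
Here $\eta=1$ if $t_0$ divides $t$ (a \emph{reset step}), and $\eta=\eta_0$ otherwise (an \emph{averaging step}).

\paragraph{The role of the period}
The rank is at most $r$ at the start and after each reset, and each of the next $t_0-1$ steps adds at most $r$. Since $\conset$ is convex, every $X_t$ lies in $\conset$ and has rank at most $rt_0$.

\subsection{Convergence guarantee under approximate RSC/RSM}\label{sec:guar}

\begin{defn}\label{def:rsc}
Let $0<\alpha\le\beta$ and $\ea,\eb\ge0$. We say that $\loss$ has $(\ea,k,\alpha,\conset)$-RSC and $(\eb,k,\beta,\conset)$-RSM if any $X,Y\in\conset$ of rank at most $k$ satisfy
\begin{equation}\label{eq:rsc}
\frac\alpha2\fro{Y-X}^2-\ea\;\le\;\loss(Y)-\loss(X)-\ip{\nabla\loss(X)}{Y-X}\;\le\;\frac\beta2\fro{Y-X}^2+\eb .
\end{equation}
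\end{defn}

We use the shorthands
\[
\kappa=\frac\beta\alpha,\qquad q=1-\frac1{4\kappa},\qquad \eg=\|\nabla\loss(\truX)\|_{\mathrm{op}},\qquad \Delta_t=X_t-\truX,\qquad h_t=\loss(X_t)-\loss(\truX).
\]
The following theorem is proved in Appendix \ref{app:main}.\footnote{We follow the conventions used in the proofs of \cite{DZC}. There $\truX\in\conset$, $\kappa\ge1$ and $X_1=X_0$ are implicit, and $\tau_\star$ denotes a minimizing index. The displayed definition of RSC/RSM in \cite{DZC} interchanges $\loss(X)$ and $\loss(Y)$, while the proofs there use \eqref{eq:rsc}.}

\begin{thm}\label{thm:main}
Let $\conset$ be convex, let $\truX\in\conset$ have rank $\trur\le r$, and let $\loss$ have $(\ea,rt_0,\alpha,\conset)$-RSC and $(\eb,rt_0,\beta,\conset)$-RSM. Run AVPG with $\eta_0=\frac1{4\kappa}$, and set
\[
\epsilon=\frac4\alpha(rt_0+\trur)\eg^2+2\kappa\ea+8\kappa^2\eb .
\]
For any $t\ge0$, let $s=\lfloor t/t_0\rfloor$ and let $\tau_\star$ minimize $h_\tau$ over $1\le\tau\le t+1$. Then
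\begin{equation}\label{eq:main}
h_{\tau_\star}\le\max\big\{q^t(2\kappa)^sh_0,\ \epsilon\big\}
\qquad\text{and}\qquad
\fro{\Delta_{\tau_\star}}^2\le\frac4\alpha\max\big\{q^t(2\kappa)^sh_0,\ \epsilon\big\}.
\end{equation}
\end{thm}

\paragraph{Interpretation of Theorem \ref{thm:main}}
The theorem holds for every period. Under the condition $t_0\ge4\kappa(\log4\kappa+1)$ of \cite{DZC}, we have $2\kappa q^{t_0}\le2\kappa e^{-t_0/(4\kappa)}\le\frac1{2e}$. Each period then divides the first term of the maximum by at least $2e$.

\paragraph{The role of the maximum}
The proof establishes, for all $t\ge1$,
\begin{equation}\label{eq:rec}
h_{t+1}\le\rho_t\max\{h_t,\epsilon\},\qquad
\rho_t=\begin{cases}q&\text{at an averaging step},\\ 2\kappa q&\text{at a reset step}.\end{cases}
\end{equation}
The intuition is as follows. An averaging step multiplies the gap by $q$, loses a fixed amount to the tolerances, and gains a multiple of $\fro{\Delta_t}^2$ from RSC. The gain falls short of the loss only when $X_t$ is close to $\truX$. But then RSM puts $h_t$ below $\epsilon$, by enough to cover the shortfall. Hence one inequality serves near and far iterates alike.

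\paragraph{Comparison with the published statement}
Theorem 1 of \cite{DZC} asserts \eqref{eq:main} with $(4\kappa)^s$ in place of $(2\kappa)^s$, and with $\epsilon$ replaced by
\begin{equation}\label{eq:old}
\epsilon_n=\frac{4\kappa}{\alpha}(rt_0+\trur)\eg^2+\eg\sqrt{\frac{8t_0r\ea}{\alpha}}+\eg\sqrt{\frac{64t_0r\kappa\eb}{\alpha}}+2\kappa\ea+2\eb .
\end{equation}
Theorem \ref{thm:main} implies that assertion as printed when $\eb=0$. It implies it in general once the last summand is changed to $8\kappa^2\eb$.

This change gives up nothing that is proved in \cite{DZC}. The summand comes from the case $\frac{\beta\eta^2}{2}\fro{\Delta_t}^2<\eb$, whose computation is omitted there. In that case RSM bounds $h_t-\ip{\nabla\loss(\truX)}{\Delta_t}$ by $(\eta^{-2}+1)\eb$. This is $2\eb$ at a reset step, but it is $(16\kappa^2+1)\eb$ at an averaging step.

Finally, $\epsilon\le4\kappa^2\epsilon_n$. The correction therefore does not affect the statistical rates that \cite{DZC} derives for RGLMs with bounded $\kappa$.

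\section{Consequences and sharpness}\label{sec:cons}

This section records what else the argument yields and shows that the correction is needed. The proofs are in Appendix \ref{app:cons}.

\subsection{The last iterate}

The recursion \eqref{eq:rec} stays valid after the error level is reached. It thus controls every iterate, including those of rank at most $r$ produced by the resets.

\begin{cor}\label{cor:last}
In the setting of Theorem \ref{thm:main}, suppose $2\kappa q^{t_0}\le1$. For every $t\ge0$, both $h_{t+1}$ and $\frac\alpha4\fro{\Delta_{t+1}}^2$ are at most $\max\{q^t(2\kappa)^sh_0,\ 2\kappa\epsilon\}$.
\end{cor}

\subsection{Dependence on the smoothness tolerance}

At the original rate $q^t(4\kappa)^s$, each tolerance needs one power of $\kappa$ less once a period has elapsed.

\begin{cor}\label{cor:floor}
In the setting of Theorem \ref{thm:main}, suppose $t\ge t_0$. Then both $h_{\tau_\star}$ and $\frac\alpha4\fro{\Delta_{\tau_\star}}^2$ are at most
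\[
\max\Big\{q^t(4\kappa)^sh_0,\ \ \frac6\alpha(rt_0+\trur)\eg^2+3\ea+12\kappa\eb\Big\}.
\]
\end{cor}

The remaining factor $\kappa$ in front of $\eb$ cannot be removed, even for one-bit observations.

\begin{prop}\label{prop:example}
For arbitrarily large $\kappa$, there is a logistic loss of the form \eqref{eq:rglm} on $2\times2$ matrices, together with $\conset$, $\truX$ and $X_0$, with the following properties. For every $t_0$, the hypotheses of Theorem \ref{thm:main} hold with $r=\trur=1$, $\ea=\eg=0$ and $\eb>0$, and every iterate satisfies
\[
h_t\ \ge\ \frac\alpha2\fro{\Delta_t}^2\ \ge\ \frac{\kappa\eb}{450}.
\]
\end{prop}

\paragraph{Interpretation of Proposition \ref{prop:example}}
In this example \eqref{eq:old} equals $2\eb$, and $q^t(4\kappa)^sh_0\to0$ under the condition on $t_0$ in \cite{DZC}. Both printed bounds of \cite[Theorem 1]{DZC} therefore fail for $\kappa>1800$ and large $t$. Together with Corollary \ref{cor:floor}, this shows that the best coefficient of $\eb$ valid for all $t\ge t_0$ has order exactly $\kappa$.

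\section{Discussion}\label{sec:disc}

The convergence of AVPG reduces to the scalar recursion \eqref{eq:rec}. We end with two remarks.
\begin{itemize}
\item \textbf{Weaker oracles.} The proof needs only that $V_t$ lies in $\conset$, has rank at most $r$, and is at least as close as $\truX$ to the point being projected. It thus applies to the analogue of the weak proximal oracle of \cite{GK} with $\truX$ as the comparison point. Convexity of $\loss$ is never used.
\item \textbf{The first period.} For $t<t_0$ our bound carries $\kappa^2\eb$. We do not claim that this power of $\kappa$ is optimal.
\end{itemize}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Put $\gamma=\frac2\alpha(rt_0+\trur)\eg^2$ and $\delta=\ea+4\kappa\eb$, so that $\epsilon=2\gamma+2\kappa\delta$. Write
\[
u_t=\tfrac{3\alpha}{8}\fro{\Delta_t}^2,\qquad m_t=\max\{h_t,\epsilon\}.
\]
The iterates and $\truX$ lie in $\conset$ and have rank at most $rt_0$, so \eqref{eq:rsc} applies to any two of them.

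\medskip\noindent\emph{Expansion at $\truX$.}
Since $\rank(\Delta_t)\le rt_0+\trur$, H\"older's and Young's inequalities give
\[
|\ip{\nabla\loss(\truX)}{\Delta_t}|\le\eg\|\Delta_t\|_{\mathrm{nuc}}\le\eg\sqrt{rt_0+\trur}\,\fro{\Delta_t}\le\tfrac\alpha8\fro{\Delta_t}^2+\gamma .
\]
Insert this into \eqref{eq:rsc} with $(X,Y)=(\truX,X_t)$, and use $\alpha\le\beta$:
\begin{equation}\label{eq:sandwich}
u_t-\gamma-\ea\ \le\ h_t\ \le\ \tfrac53\kappa u_t+\gamma+\eb .
\end{equation}
On the left, $\gamma+\ea\le\epsilon/2$. On the right, $\gamma+\eb\le2\gamma+\frac13\kappa\delta=\epsilon-\frac53\kappa\delta$. Hence
\begin{equation}\label{eq:key}
u_t\le\tfrac32m_t
\qquad\text{and}\qquad
\delta-u_t\le\tfrac{3}{5\kappa}(\epsilon-h_t)\le m_t-h_t .
\end{equation}

\medskip\noindent\emph{Expansion at $X_t$.}
Let $Q(V)=\ip{\nabla\loss(X_t)}{V-X_t}+\frac{\beta\eta}2\fro{V-X_t}^2$. Completing the square shows that $V_t$ minimizes $Q$ over the matrices of rank at most $r$ in $\conset$. Thus
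\begin{equation}\label{eq:step}
\begin{aligned}
h_{t+1}&\overset{(a)}{\le}h_t+\eta Q(V_t)+\eb
\overset{(b)}{\le}h_t+\eta Q(\truX)+\eb\\
&\overset{(c)}{\le}(1-\eta)h_t+\eta\Big[\tfrac43(\kappa\eta-1)u_t+\delta\Big].
\end{aligned}
\end{equation}
Step $(a)$ is RSM, and step $(b)$ holds because $\truX$ is one of these matrices. Step $(c)$ uses RSC in the form $Q(\truX)\le-h_t+\frac{\beta\eta-\alpha}{2}\fro{\Delta_t}^2+\ea$, together with $\eb\le4\kappa\eta\eb$.

\medskip\noindent\emph{The recursion.}
Substitute \eqref{eq:key} into \eqref{eq:step}. Since $\eta_0\le q$ and $\delta\le m_t/2$, we get
\[
\begin{aligned}
\eta=\eta_0:&\qquad h_{t+1}\le qh_t+\eta_0(\delta-u_t)\le qh_t+q(m_t-h_t)=q\,m_t,\\
\eta=1:&\qquad h_{t+1}\le\tfrac43(\kappa-1)u_t+\delta\le(2\kappa-\tfrac32)m_t\le2\kappa q\,m_t .
\end{aligned}
\]
This is \eqref{eq:rec}. If $h_{\tau_\star}>\epsilon$, then $m_\tau=h_\tau$ for all $1\le\tau\le t$. Exactly $s$ of these $t$ steps are resets, so $h_{\tau_\star}\le h_{t+1}\le q^t(2\kappa)^sh_0$. This proves the first bound in \eqref{eq:main}. The second follows, because $u_{\tau_\star}\le\frac32m_{\tau_\star}$ says that $\fro{\Delta_{\tau_\star}}^2\le\frac4\alpha\max\{h_{\tau_\star},\epsilon\}$.
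\end{proof}

\section{Proofs for Section \ref{sec:cons}}\label{app:cons}

\subsection{Proof of Corollary \ref{cor:last}}

\begin{proof}
Unrolling \eqref{eq:rec} bounds $h_{t+1}$ by the largest of $\rho_1\cdots\rho_t\,h_0=q^t(2\kappa)^sh_0$ and the numbers $\rho_j\cdots\rho_t\,\epsilon$ for $1\le j\le t$. Any $t_0$ consecutive factors have product $2\kappa q^{t_0}\le1$. A shorter run contains at most one reset and has product at most $2\kappa$. Hence $\rho_j\cdots\rho_t\le2\kappa$. The distance bound follows from the first inequality in \eqref{eq:key}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:floor}}

\begin{proof}
Let $E=\gamma+\delta$, so that the claimed bound is $M=\max\{q^t(4\kappa)^sh_0,3E\}$. Suppose $h_{\tau_\star}>3E$, and put $g_\tau=h_\tau-E$. For $1\le\tau\le t+1$ we have $g_\tau>2E$, so $h_\tau\le\frac32g_\tau$. By \eqref{eq:sandwich}, also $u_\tau\le h_\tau+E\le2g_\tau$. Subtracting $E\ge\delta$ from \eqref{eq:step} gives
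\[
g_{\tau+1}\le(1-\eta)g_\tau+\tfrac43\eta(\kappa\eta-1)u_\tau .
\]
The right side is at most $qg_\tau$ at an averaging step and at most $\frac83\kappa qg_\tau$ at a reset. Since $s\ge1$,
\[
h_{\tau_\star}\le h_{t+1}\le\tfrac32\,q^t\big(\tfrac83\kappa\big)^sh_0\le q^t(4\kappa)^sh_0 .
\]
So $h_{\tau_\star}\le M$ in all cases. By \eqref{eq:sandwich} again, $\frac\alpha4\fro{\Delta_{\tau_\star}}^2=\frac23u_{\tau_\star}\le\frac23(M+E)\le M$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:example}}

\begin{proof}
We make one entry of the iterate oscillate, so that the rank-one oracle never updates the entry that carries $\truX$.

\medskip\noindent\emph{The instance.}
Let $\psi=\log\cosh$, the log partition function of the logistic model with responses $\pm1$. Fix an integer $K\ge100$. Writing $x=X_{11}$ and $z=X_{22}$, define
\[
\loss(X)=\psi(x)-\frac{x}{30}+\psi(z)+\frac{\psi(Kz)}{10K},\qquad
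\conset=\{\diag(x,z):|x|\le1,\ |z|\le1\}.
\]
Up to a positive factor, this is \eqref{eq:rglm} for the following data:
\begin{itemize}
\item $60K$ measurements $\diag(1,0)$, of which $31K$ have response $+1$;
\item $60K$ measurements $\diag(0,1)$, half of which have response $+1$;
\item six measurements $\diag(0,K)$, half of which have response $+1$.
\end{itemize}
The factor is immaterial, since it scales $\alpha$, $\beta$, $\eb$ and $h_t$ alike and leaves the iterates unchanged.

Let $\truX=\diag(a,0)$ with $\tanh a=\frac1{30}$. Then $\frac1{30}<a<1$ and $\nabla\loss(\truX)=0$. Set
\[
G=\tanh\frac1K+\frac{\tanh1}{10}\in\Big(\frac1{15},\frac1{10}\Big),\qquad
\alpha=\frac25,\qquad \beta=\frac{GK}{2},\qquad \eb=\frac1{25\beta}=\frac1{10\kappa}.
\]
Note that $\beta>2$, and that $\kappa=\frac54GK$ tends to infinity with $K$.

\medskip\noindent\emph{RSC and RSM.}
On $[-1,1]$ we have $\frac25\le\psi''=1-\tanh^2\le1$. So for $X,Y\in\conset$ and $D=\fro{Y-X}$, the first three terms of $\loss$ contribute between $\frac\alpha2D^2$ and $\frac12D^2\le\frac\beta4D^2$ to the middle of \eqref{eq:rsc}. The last term is convex and $\frac1{10}$-Lipschitz, so it contributes between $0$ and $\frac15D\le\frac\beta4D^2+\eb$. Thus \eqref{eq:rsc} holds on all of $\conset$ with $\ea=0$.

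\medskip\noindent\emph{The iterates.}
Take $X_0=\diag(0,1/K)$, and suppose $X_t=\diag(0,\sigma/K)$ with $\sigma=\pm1$. Then $\nabla\loss(X_t)=\diag(-\frac1{30},\sigma G)$, and for either step size
\[
X_t-\frac1{\beta\eta}\nabla\loss(X_t)=\frac1{K\eta}\diag\Big(\frac1{15G},\ -\sigma(2-\eta)\Big).
\]
The second entry is strictly larger in absolute value, because $\frac1{15G}<1\le2-\eta$. The matrix lies in $\conset$, because $\frac2{K\eta}\le\frac{8\kappa}K=10G<1$. A member of $\conset$ of rank at most one has at most one nonzero entry, so the oracle keeps the second entry and sets the first to zero. This gives
\[
\eta V_t=-(2-\eta)X_t,\qquad X_{t+1}=(1-\eta)X_t-(2-\eta)X_t=-X_t .
\]
By induction the first entry of every iterate is zero, so $\fro{\Delta_t}^2\ge a^2>\frac1{900}$. RSC at $\truX$ now yields $h_t\ge\frac\alpha2\fro{\Delta_t}^2>\frac1{4500}=\frac{\kappa\eb}{450}$.
\end{proof}

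\end{document}
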